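# The Price of Mixture Martingales under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufmann and Koolen derive deviation inequalities for adaptively sampled arms from mixtures and products of per-arm martingales. We measure how much any other argument could gain. Such martingales ignore the order in which the arms were pulled, and with two arms this costs nothing. With three arms and horizon $T$, we show that the best order-free martingale bound can exceed the true error probability by a factor of order $T$, and by no more. It can even be vacuous for an event of polynomially small probability. With $K$ arms the worst factor is $T^{\Theta(K)}$.

For the self-normalised sum of Gaussian arms we prove a converse. Every valid threshold $\beta$, however it depends on the sample counts, is matched by a mixture up to $O(K\ln(2+\beta/K))$, and this order is sharp. Yet in every exponential family, some threshold for that sum is crossed with probability at most $e^{-cK}$ while no order-free martingale gives a bound below $1-e^{-cK}$. For the minimum of the per-arm statistics, martingales can lose a constant factor in the threshold itself.

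## 1. Introduction

A deviation inequality for a bandit model has to hold however the arms are sampled. The usual proof exhibits one martingale that is large whenever the deviation occurs. This paper asks how much that kind of proof gives away.

Take $K$ arms from a one-dimensional exponential family, with means $\mu_a$ and Kullback–Leibler divergence $d$. Let $S_a(i)$ be the sum of the first $i$ observations of arm $a$. For a vector $n$ of sample counts, put
$$X_a(i)=i\,d\big(S_a(i)/i,\mu_a\big),\qquad X_a(0)=0,\qquad X(n)=\sum_{a=1}^K X_a(n_a).$$
Write $N(t)$ for the counts after $t$ rounds. Kaufmann and Koolen (2021) prove that, under every sampling rule,
$$\mathbb P\big(\exists t:\ X(N(t))\ge\beta(N(t))\big)\le\delta, \tag{1}$$
with $\beta(n)=\sum_a c_1\ln(c_2+\ln n_a)+K\mathcal C(\ln(1/\delta)/K)$ and $\mathcal C(x)\sim x$. Their martingales are mixtures
$$Z^\pi_n=\int\prod_{a=1}^K\exp\big(\eta_aS_a(n_a)-n_a\phi_a(\eta_a)\big)\,d\pi(\eta), \tag{2}$$
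where $\phi_a$ is the cumulant generating function of arm $a$.

Many functions $\beta$ satisfy (1), since a change of prior lowers the threshold at some counts and raises it at others. The question is therefore whether some true inequality lies beyond *every* prior. We also ask it for all *order-free* martingales. These are the martingales whose value depends on what each arm returned, but not on how the pulls were interleaved.

### 1.1 What Is New

For a single stream of data, martingales prove every true time-uniform inequality (Ville, 1939; Ramdas et al., 2020). Common supermartingales can be too weak for a composite null (Ramdas et al., 2022). In our setting the distributions are fully known and only the sampling rule varies. We show that this alone makes order-free martingales arbitrarily loose, and we find the exact order of the loss for three arms.

Earlier tightness results treat one arm (Robbins and Siegmund, 1970) or one shape of threshold. Kaufmann and Koolen justify their shape by the law of the iterated logarithm and by Wilks' theorem. Lattimore (2023) shows that the bound of Abbasi-Yadkori et al. (2011) has the right worst-case order. Our converse covers all threshold functions of the counts at once.

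### 1.2 Context and Overview

#### 1.2.1 Related Work on Optimal Stopping

In multi-parameter optimal stopping, a sampling rule with a stopping time is called a *tactic*. Krengel and Sucheston (1981) and Mandelbaum and Vanderbei (1981) showed that tactics reach every stopping point of two independent streams. The failure of this property for three streams is known from the same literature. Dalang (1988) and Nualart (1992) treat randomised stopping points in the plane. Our two-arm statement is a dual form of these results, and we claim no novelty for it.

The three-bit example below is also the Araújo–Feix/Baumeler–Wolf process from the study of indefinite causal order (Baumeler and Wolf, 2016). It has been extended to many parties (Baumeler et al., 2022) and composed recursively in query complexity (Abbott et al., 2025; see also Kothari et al., 2015). Those separations increase the number of parties or variables. Our polynomial gaps already occur with three arms. We know of no earlier determination of their size, and of no earlier example involving self-normalised statistics.

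#### 1.2.2 Contributions

| Inequalities | Worst-case loss | Result |
|---|---|---|
| Arbitrary, three arms, horizon $T$ | a factor between $T/3$ and $T+1$ in probability | Theorem 6 |
| Arbitrary, $K\ge3$ arms | a factor $T^{\Theta(K)}$; the bound can be vacuous | Theorems 6, 7 |
| Sum $X(n)$, Gaussian mixtures | an additive $\Theta(K\ln(2+\beta/K))$ in the threshold | Theorem 8, Proposition 10 |
| Sum $X(n)$, all order-free martingales | an additive $\Omega(K)$, in every family | Theorem 9 |
| Minimum $\min_aX_a(n_a)$ | a factor in the threshold, asymptotically at least $5/4$ for $K=3$ and $2$ as $K\to\infty$ | Theorem 12 |

#### 1.2.3 A Simple Example

Suppose the first pull of arm $a\in\{1,2,3\}$ returns a fair bit $\omega_a$, and read indices modulo 3. Declare an error of type $a$ if arm $a$ has not been pulled, the other two have been pulled once each, and $(\omega_{a+1},\omega_{a+2})=(1,0)$.

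The first pull rules out one type of error. So every sampling rule errs with probability at most $1/2$.

The three bit patterns are mutually exclusive, and each has probability $1/4$. An order-free martingale that is at least $1$ at each error therefore has mean at least $3/4$ once all three arms have been pulled. It cannot prove the bound $1/2$.

We will reuse this example through the map $g:\{0,1\}^3\to\{0,1\}^3$ given by
$$g_a(\omega)=0\iff(\omega_{a+1},\omega_{a+2})=(1,0). \tag{3}$$
At most one coordinate of $g(\omega)$ is zero. Whether $g(\omega)=u$ depends only on the bits $\omega_a$ with $u_a=1$.

## 2. Sampling Rules and Order-Free Martingales

This section defines the two quantities that we compare and gives a tool for bounding each.

### 2.1 The Model

Let $\mathbb N=\{0,1,\dots\}$ and $[T]=\{1,\dots,T\}$, and let $e_a$ be the $a$-th unit vector. The $i$-th pull of arm $a$ returns $Y_{a,i}$. These variables are independent, with a law that depends only on $a$. For $n\in\mathbb N^K$ let $\mathcal G_n=\sigma(Y_{a,i}:a\in[K],\,i\le n_a)$.

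A sampling rule chooses each arm using past observations and independent randomness. In an *exponential family bandit* we assume that the means are interior points of the mean range.

**Definition 1.** A *region* is a family $B=(B_n)_{n\in\mathbb N^K}$ of events $B_n\in\mathcal G_n$. Its *risk* is
$$\alpha(B)=\sup\mathbb P\big(\exists t\ge0:\ B_{N(t)}\text{ occurs}\big),$$
where the supremum is over sampling rules. The region has *horizon* $T$ if $B_n=\emptyset$ outside $\{0,\dots,T\}^K$. Events $B_n$ that we leave unspecified are empty.

### 2.2 The Best Martingale Bound

**Definition 2.** An *order-free martingale* is a family of non-negative, integrable, $\mathcal G_n$-measurable variables $M_n$ with $\mathbb E[M_{n+e_a}\mid\mathcal G_n]=M_n$ for all $n$ and $a$. For an *order-free supermartingale*, replace $=$ by $\le$. The *martingale bound* of $B$ is
$$m(B)=\inf\{M_0:\ M\text{ is an order-free martingale and }M_n\ge\mathbf 1_{B_n}\text{ a.s. for all }n\}.$$

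Under every sampling rule $M_{N(t)}$ is a martingale, so Ville's inequality gives $\alpha(B)\le m(B)$.

The class contains all mixtures (2), and hence every martingale constructed by Kaufmann and Koolen. It contains products of arbitrary per-arm martingales. It is closed under sums, so it also covers weighted union bounds and peeling (Garivier, 2013). Finally, $M_n=\mathbb P(\bigcup_jB_j\mid\mathcal G_n)$ shows that bounding all count vectors simultaneously cannot beat $m(B)$. A lower bound on $m(B)$ thus limits all these methods.

### 2.3 Two Tools

The first tool is the classical Snell envelope.

**Lemma 3.** Let $H_n\ge0$ be $\mathcal G_n$-measurable, with $\mathbb E\sup_nH_n<\infty$. There is an order-free supermartingale $V\ge H$ with $V_0=\sup\mathbb E H_{N(\tau)}$, where the supremum is over sampling rules and bounded stopping times. For $H=\mathbf 1_B$ this value is $\alpha(B)$.

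*Proof.* Put $V^0=H$ and $V^{h+1}_n=\max\{H_n,\max_a\mathbb E[V^h_{n+e_a}\mid\mathcal G_n]\}$. These families increase to a supermartingale $V\ge H$. The rule that follows the maximisers earns $V^h_0$ within $h$ rounds. By optional stopping, no rule earns more than $V_0$. ∎

Order-free supermartingales on disjoint groups of arms can be multiplied, and the product is again one.

**Lemma 4 (packing).** If the events $D_n\in\mathcal G_n$ are pairwise disjoint and $D_n\subseteq B_n$, then $m(B)\ge\sum_n\mathbb P(D_n)$.

*Proof.* Let $M\ge\mathbf 1_B$ be an order-free martingale. For every $\bar n$,
$$M_0=\mathbb EM_{\bar n}\ge\sum_{n\le\bar n}\mathbb E[M_{\bar n}\mathbf 1_{D_n}]=\sum_{n\le\bar n}\mathbb E[M_n\mathbf 1_{D_n}]\ge\sum_{n\le \bar n}\mathbb P(D_n).\qquad∎$$

A random vector $\sigma\in\mathbb N^K$ is a *stopping point* if $\{\sigma=n\}\in\mathcal G_n$ for all $n$. Lemma 4 gives $m(B)\ge\mathbb P(B_\sigma\text{ occurs})$ for every stopping point.

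### 2.4 Reduction to Checkpoints

At widely spaced counts, the statistics $X_a$ are nearly independent. The *checkpoint model* is the bandit whose observations $\xi_{a,j}$, $j\ge1$, are independent copies of $W^2/2$ with $W$ standard normal. We set $\xi_{a,0}=0$.

**Lemma 5.** Fix an exponential family bandit, a finite set $\mathcal J\subset\mathbb N^K$ and a function $\beta:\mathcal J\to(0,\infty)$. Let $\Phi$ be the sum or the minimum. For an integer $R\ge2$, put $t_0=0$, $t_i=R^i$ for $i\ge1$, and $t(j)=(t_{j_a})_a$. For $j\in\mathcal J$ define
$$B'_j=\big\{\Phi\big((\xi_{a,j_a})_a\big)\ge\beta(j)\big\},\qquad B^R_{t(j)}=\big\{\Phi\big((X_a(t_{j_a}))_a\big)\ge\beta(j)\big\}.$$
Then $\limsup_{R\to\infty}\alpha(B^R)\le\alpha(B')$ and $\liminf_{R\to\infty}m(B^R)\ge m(B')$.

The proof is in Appendix A.

## 3. The Loss for Arbitrary Inequalities

### 3.1 Main Results

Let $\rho_K(T)$ be the supremum of $m(B)/\alpha(B)$ over regions of horizon $T\ge1$ and positive risk.

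**Theorem 6.** If $K\le2$, then $m(B)=\alpha(B)$ for every region. If $K\ge3$, $k=\lceil K/2\rceil$ and the arms have atomless laws, then
$$\binom K{k-1}^{-1}T^{k-1}\ \le\ \rho_K(T)\ \le\ (T+1)^{K-2}.$$
The upper bound holds for all laws. In particular, three Gaussian or Gamma arms satisfy $T/3\le\rho_3(T)\le T+1$.

The lower bound uses very rare events. A polynomial loss also occurs at ordinary confidence levels.

**Theorem 7.** Let $K\ge3$, and suppose each arm's law has an event of probability $1/2$. For every $T=2^h-1$ with $h\ge1$, there is a region of horizon $T$ with
$$m(B)=1\qquad\text{and}\qquad\alpha(B)\le(3/4)^{h\lfloor K/3\rfloor}\le(T+1)^{-0.41\lfloor K/3\rfloor}.$$

### 3.2 Discussion

On the logarithmic scale of thresholds, the worst loss is $\ln T+O(1)$ for three arms. In general it is $\Theta(K\ln T)$ for $T\ge32$. This far exceeds the $\ln\ln T$ terms that a careful choice of prior is meant to secure.

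Theorem 7 also separates supermartingales from martingales. For $K=3$, let $V^{(h)}$ be the Snell envelope of its $h$-th region, and put
$$V=\sum_{h\ge1}\frac{(4/3)^h}{h(h+1)}\,V^{(h)}.$$
This is an order-free supermartingale with $V_0\le1$. An order-free martingale above $V$ would start at no less than $(4/3)^h/(h(h+1))$ for every $h$, so none exists.

This is consistent with Ville's theorem. The Doob decomposition of $V_{N(t)}$ does give a dominating martingale, but that martingale depends on the order of the pulls.

### 3.3 Proofs

**Proof of Theorem 6: upper bounds.** Let $V$ be the Snell envelope of $\mathbf 1_B$. For $K\le2$ we build a martingale $M\ge V$ with $M_0=V_0$, by induction on the total count. Along each axis, set
$$M_{n+e_a}=V_{n+e_a}+M_n-\mathbb E[V_{n+e_a}\mid\mathcal G_n]\ \ge\ V_{n+e_a}.$$
At a point $n'=n+e_1+e_2$, put
$$u_a=M_{n+e_a}-\mathbb E[V_{n'}\mid\mathcal G_{n+e_a}]\ge0\quad(a=1,2),\qquad w=M_n-\mathbb E[V_{n'}\mid\mathcal G_n].$$
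Both $u_1$ and $u_2$ have conditional mean $w$ given $\mathcal G_n$. In particular, both vanish almost surely on $\{w=0\}$. With $0/0=0$, define
$$M_{n'}=V_{n'}+u_1u_2/w.$$
Independence of the arms gives $\mathbb E[u_2\mid\mathcal G_{n+e_1}]=w$, so $\mathbb E[M_{n'}\mid\mathcal G_{n+e_1}]=M_{n+e_1}$. The other direction is symmetric. Hence $m(B)=\alpha(B)$.

Now let $K\ge3$, and fix the counts $r\in\{0,\dots,T\}^{K-2}$ of arms $3,\dots,K$. Treat their observations as initial information. The same construction gives a two-arm martingale $M^r_{i,j}\ge V_{(i,j,r)}$ of mean $\mathbb EV_{(0,0,r)}\le\alpha(B)$. Then $M_n=\mathbb E[\sum_rM^r_{T,T}\mid\mathcal G_n]$ dominates $\mathbf 1_B$, and $M_0\le(T+1)^{K-2}\alpha(B)$. ∎

**Proof of Theorem 6: lower bound.** We use additive secret sharing to hide a target from every set of fewer than $k$ arms.

Fix an integer $q$ and let $J=\binom Kk$. As the laws are atomless, each $Y_{a,i}$ can be mapped to independent uniform elements $U^S_{a,i}$ of $\mathbb Z/q\mathbb Z$, one for each $k$-set $S\ni a$. For $r\in[T]^S$ and $n\in[T]^K$, let
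$$F^S_r=\Big\{\sum_{a\in S}U^S_{a,r_a}=0\Big\},\qquad B_n=\bigcap_{|S|=k}F^S_{n_S}.$$
Then $\mathbb P(B_n)=q^{-J}$, and $\mathbb P(F^S_r\mid B_n)=1/q$ whenever $r\ne n_S$.

*The martingale bound.* Let $D_n\in\mathcal G_n$ be the event that $B_n$ occurs and that no $F^S_r$ with $r\le n_S$, $r\neq n_S$ occurs. Then $\mathbb P(D_n)\ge(1-JT^k/q)q^{-J}$.

Take $n\ne n'$. After swapping them if necessary, $n_a<n'_a$ holds for at least as many arms as $n_a>n'_a$. So $n_a\le n'_a$ for at least $k$ arms, with strict inequality for at least one. Choose a $k$-set $S$ with $n_S\le n'_S$ and $n_S\ne n'_S$. The event $F^S_{n_S}$ occurs on $D_n$ and fails on $D_{n'}$. The $D_n$ are therefore disjoint, and Lemma 4 gives
$$m(B)\ge(1-JT^k/q)\,T^Kq^{-J}.$$

*The risk.* Call round $t$ *decisive* for $n$ if $N(t)\le n$ and the number of coordinates in which the counts agree with $n$ rises from $k-1$ to $k$ in that round. A path that visits $n$ has such a round.

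Whether round $t$ is decisive for $n$ is known before its observation is drawn. At that moment only $k-1$ of the variables $Y_{a,n_a}$ have been seen. Each of the $J$ sums defining $B_n$ thus has an unseen term, and $B_n$ still has conditional probability $q^{-J}$. So $\alpha(B)$ is at most $q^{-J}$ times the largest number of decisive pairs $(t,n)$ along a path.

To count these pairs, let $P_j$ be the elementary symmetric polynomial of degree $j$, and let $u_b=(T-N_b(t-1))^+$. Suppose arm $a$ is pulled in round $t$. If $u_a=0$, the round is decisive for no $n$. Otherwise it is decisive for at most $P_{K-k}((u_b)_{b\ne a})$ vectors, since $n$ is determined by its $K-k$ coordinates that exceed the current counts.

This last quantity is exactly the decrease of $P_{K-k+1}(u)$ during the round. Summing over rounds,
$$\alpha(B)\le q^{-J}P_{K-k+1}(T,\dots,T)=q^{-J}\binom K{k-1}T^{K-k+1}.$$
Divide the two bounds and let $q\to\infty$. ∎

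**Proof of Theorem 7.** First take $K=3$, and turn each observation into a fair bit. We define stopping points $\sigma^h\in\{0,\dots,2^h-1\}^3$ that depend only on the first $2^h-1$ bits of each arm.

Let $\sigma^0=0$. Given $\sigma^h$, let $\omega_a$ be bit number $2^h$ of arm $a$. For $u\in\{0,1\}^3$, let $\sigma^{h,u}$ be $\sigma^h$ computed after deleting the first $2^hu_a$ observations of each arm $a$. It uses none of the bits $\omega_a$. With $g$ from (3), set
$$\sigma^{h+1}=2^hg(\omega)+\sigma^{h,g(\omega)}.$$
For $n=2^hu+n'$ with $n'\in\{0,\dots,2^h-1\}^3$,
$$\{\sigma^{h+1}=n\}=\{g(\omega)=u\}\cap\{\sigma^{h,u}=n'\}\in\mathcal G_n.$$
So each $\sigma^h$ is a stopping point. The region $B_n=\{\sigma^h=n\}$ has $m(B)=1$, by Lemma 4 and the constant martingale.

*Claim.* Given any history in which at most one arm has been pulled, the probability of visiting $\sigma^h$, now or later, is at most $(3/4)^h$.

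This is trivial for $h=0$. Assume it for $h$. At least two coordinates of $\sigma^{h+1}$ are $2^h$ or more. We may therefore wait for the first time $t^*$, from the present on, at which some arm $a$ has count at least $2^h$. Condition on the history at $t^*$.

The bits $\omega_{a+1}$ and $\omega_{a+2}$ are still unseen, so $g_a(\omega)=0$ with probability $1/4$. In that case $\sigma^{h+1}_a<2^h\le N_a(t^*)$, and the target has been passed.

Otherwise, condition also on $\omega$, and let $u=g(\omega)$, so that $u_a=1$. The rule must now bring the shifted counts $(N_b-2^hu_b)^+$ to $\sigma^{h,u}$. At time $t^*$ at most one shifted count is non-zero:

- If $t^*$ is the present time, only arm $a$ has been pulled.
- If $t^*$ is later, all counts are at most $2^h$. Only an arm with $u_b=0$ can have a non-zero shifted count, and there is at most one such arm.

The unseen observations used by $\sigma^{h,u}$ are unaffected by the conditioning, and the observations it does not use act as independent randomness. By induction, the rule succeeds with probability at most $(3/4)^h$ in this case. The claim follows, and so $\alpha(B)\le(3/4)^h$.

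For general $K$, use this stopping point on each of $\lfloor K/3\rfloor$ disjoint triples, with count zero for leftover arms. The result is again a stopping point, so $m=1$. The product of the Snell envelopes of the triples bounds the risk. ∎

## 4. Thresholds for the Self-Normalised Sum

We return to (1). For $\beta:\mathbb N^K\to(0,\infty]$, let $B^\beta_n=\{X(n)\ge\beta(n)\}$. We call $\beta$ *$\delta$-valid* if $\alpha(B^\beta)\le\delta$. Gaussian arms have known variance, and we normalise them to be standard.

### 4.1 A Converse for All Threshold Functions

**Theorem 8.** There is a universal constant $C$ with the following property. Consider $K$ Gaussian arms, $\delta\in(0,1/8)$ and any $\delta$-valid $\beta$. There is a prior $\pi$ such that, for all $n$ and all values of the observations,
$$X(n)\ge\beta(n)+CK\ln\big(2+\beta(n)/K\big)\quad\Longrightarrow\quad Z^\pi_n\ge1/\delta.$$

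No regularity of $\beta$ is assumed. For fixed $K$, no argument can improve on all mixtures by more than a term logarithmic in the threshold.

### 4.2 The Error Term Is Necessary

When $\beta=O(K)$, Theorem 8 allows a loss of order $K$. This loss occurs for all order-free martingales, and it can make their bound almost vacuous.

**Theorem 9.** There is a universal $c>0$ with the following property. For every exponential family bandit with $K\ge3$ arms, some $\beta$, whose finite values are at most $K$, satisfies
$$\alpha(B^\beta)\le e^{-cK}\qquad\text{and}\qquad m(B^{\beta+cK})\ge1-e^{-cK}.$$

For mixtures, the logarithm is needed as well.

**Proposition 10.** Consider $K$ Gaussian arms, $\delta=9^{-K}$ and an integer $L\ge3$. There is a finite set $\mathcal N$ of count vectors such that:

1. the threshold equal to $K(\ln L-\frac12\ln\ln L+6)$ on $\mathcal N$, and infinite elsewhere, is $\delta$-valid;
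2. no prior satisfies $Z^\pi_n\ge1/\delta$ whenever $n\in\mathcal N$ and $X(n)\ge K\ln L$.

Proposition 10 is proved in Appendix C. The infinite values in these examples are inessential. Taking the minimum with the Kaufmann–Koolen threshold at level $\delta$ adds at most $\delta$ to the risk, and can only increase $m$.

### 4.3 Proofs

The *scale* of $n$ is the vector $\ell(n)$ with entries $\lfloor\log_2n_a\rfloor$, taken to be $-1$ when $n_a=0$. The key step, proved in Appendix B, is that a sampling rule can exploit all scales at which the threshold is low.

**Lemma 11.** Consider Gaussian arms. Let $y>0$, let $\mathcal N$ be a finite non-empty set of non-zero count vectors with distinct scales, and put $q=\lceil4+(y+\ln|\mathcal N|)/K\rceil$. Some sampling rule reaches a point $n\in\mathcal N$ with $X(n)\ge y$ with probability at least
$$\tfrac18\min\big\{1,\ |\mathcal N|e^{-y}q^{-C_0K}\big\},$$
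where $C_0$ is universal.

**Proof of Theorem 8.** For $y\ge K$, let $\mathcal L(y)=\{\ell(n):n\ne0,\ \beta(n)\le y\}$. Take finitely many of these scales, choose for each a representative with $\beta(n)\le y$, and call the resulting set $\mathcal N$.

Since $\delta<1/8$, Lemma 11 gives $|\mathcal N|\le8\delta e^yq^{C_0K}$. Thus $z=K^{-1}\ln|\mathcal N|$ satisfies $z\le y/K+C_0\ln(5+y/K+z)$. This forces $z=O(y/K)$, and so $q=O(y/K)$. We obtain the Kraft-type inequality
$$|\mathcal L(y)|\le\delta e^y(2y/K)^{C_1K} \tag{4}$$
with $C_1$ universal.

For each integer $y\ge K$ and each $\ell\in\mathcal L(y)$, let $\pi_{y,\ell}$ be the product of centred normal laws with variances $(y/K)2^{-\ell_a}$. Give it the weight
$$w_y=\big[\delta e^y(2y/K)^{C_1K}\,y(y+1)\big]^{-1}.$$
By (4) the weights sum to at most one. Put the remaining mass at $\eta=0$ to obtain $\pi$.

Fix $n\ne0$ with $\beta(n)<\infty$. Take $y=\lceil\beta(n)\rceil+K$ and $\ell=\ell(n)$. The number $r_a=n_a(y/K)2^{-\ell_a}$ lies in $[y/K,2y/K]$ unless $n_a=0$. Gaussian integration gives
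$$\ln Z_n^{\pi_{y,\ell}}=\sum_a\Big[\frac{r_a}{1+r_a}X_a(n_a)-\frac12\ln(1+r_a)\Big]\ge\frac y{y+K}X(n)-\frac K2\ln\frac{3y}K.$$
Since $\ln(y(y+1))=O(K\ln(2y/K))$, there is a universal $C_2$ with
$$\ln(\delta Z^\pi_n)\ge\frac y{y+K}X(n)-y-C_2K\ln\frac{2y}K.$$
The right side is non-negative once $X(n)\ge y+K+2C_2K\ln(2y/K)$. As $y\le\beta(n)+2K$, the theorem follows. ∎

**Proof of Theorem 9.** We work in the checkpoint model, first with three arms. Let $v=\mathbb E\max(\xi_{1,1},\frac12)\in[\frac12,1]$, and put
$$G_j=\sum_{a=1}^3\big(\xi_{a,j_a}-v\mathbf 1\{j_a\ge1\}\big),$$
$$\mathcal J_0=\{(0,1,2),(2,0,1),(1,2,0),(1,1,1),(2,2,2)\}.$$
Let $\omega_a=\mathbf 1\{\xi_{a,1}\ge\frac12\}$ and $\sigma_a=g_a(\omega)(2-\omega_a)$. By (3), $\sigma$ is a stopping point with values in $\mathcal J_0$. It is the only $j\in\mathcal J_0$ with $j_a\in\{0,2-\omega_a\}$ for all $a$.

Let $j\in\{0,1,2\}^3$ be random, and suppose that $\{j_a\ge i\}$ is independent of $\xi_{a,i}$ for all $a$ and $i=1,2$. Then
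$$\mathbb E[\xi_{a,2}\mathbf 1\{j_a=2\}]=\tfrac12\mathbb P(j_a=2),\qquad v\,\mathbb P(j_a\ge1)=\mathbb E[\max(\xi_{a,1},\tfrac12)\mathbf 1\{j_a\ge1\}].$$
Consequently
$$\mathbb EG_j=-\sum_a\mathbb E\Big[\big|\xi_{a,1}-\tfrac12\big|\,\mathbf 1\big\{j_a\notin\{0,2-\omega_a\}\big\}\Big]. \tag{5}$$
The independence condition holds for $\sigma$, so $\mathbb EG_\sigma=0$.

It also holds for $j=N(\tau)$, for any rule that stops inside $\{0,1,2\}^3$. Such a rule misses $\sigma$ if it pulls no arm, or if its first arm $a$ has $g_a(\omega)=0$. With $\theta=\mathbb P(|W|\ge1)=0.317\ldots$, this gives $\mathbb P(j\ne\sigma)\ge\theta(1-\theta)>1/5$.

Choose $\epsilon\in(0,1)$ with $\mathbb P(\min_a|\xi_{a,1}-\frac12|<\epsilon)\le1/10$. Put $\gamma=\epsilon/10$ and $\bar G_j=G_j-\epsilon\mathbf 1\{j\notin\mathcal J_0\}$. If $j\ne\sigma$, then either $j\notin\mathcal J_0$ or some indicator in (5) equals one. Hence
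$$\mathbb E\bar G_{N(\tau)}\le-\epsilon\,(1/5-1/10)=-\gamma.$$

All $|\bar G_j|$ are bounded by $\Xi=4+\sum_a(\xi_{a,1}+\xi_{a,2})$, and $\mathbb E[\Xi^2e^{\Xi/2}]<\infty$. Use $e^z\le1+z+z^2e^{|z|}$. For a small universal $\lambda>0$, every rule then satisfies
$$\mathbb E\big[e^{\lambda G_{N(\tau)}}\mathbf 1\{N(\tau)\in\mathcal J_0\}\big]\le e^{-\lambda\gamma/2}. \tag{6}$$
This includes rules that leave $\{0,1,2\}^3$, since they earn nothing by doing so.

Now split the arms into $r=\lfloor K/3\rfloor\ge K/5$ triples, with count zero for leftover arms. On $\mathcal J=\mathcal J_0^r$, set
$$\beta(j)=v\,|\{a:j_a\ge1\}|-\gamma r/4\in(0,K].$$
The threshold is reached exactly when the variables $G$ of the $r$ triples sum to at least $-\gamma r/4$. Multiply the Snell envelopes of the rewards in (6) and apply Ville's inequality. The risk is at most $e^{-\lambda\gamma r/2}e^{\lambda\gamma r/4}=e^{-\lambda\gamma r/4}$.

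For the martingale bound, use the stopping point $\sigma$ in every triple. The $r$ copies of $G_\sigma$ are independent and centred, and have an exponential moment. Their sum is therefore at least $-\gamma r/8$ with probability at least $1-e^{-c'r}$, for a universal $c'>0$. By Lemma 4, the threshold $\beta+\gamma r/8$ has martingale bound at least $1-e^{-c'r}$.

Choose $c$ small enough to leave slack in both estimates, and apply Lemma 5 with $R$ large. ∎

## 5. A First-Order Loss for the Minimum

For a fixed number of arms, Theorem 8 makes mixtures optimal to first order. This depends on the evidence being summed. For a finite set $\mathcal N$ of count vectors, consider instead the event that all arms deviate together:
$$B^{\mathcal N,x}_n=\Big\{\min_aX_a(n_a)\ge x\Big\},\qquad n\in\mathcal N.$$
For $K\ge3$ and $k=\lceil K/2\rceil$, let
$$\kappa_K=\min_{s\in\{2,\dots,k\}}\frac{s(K-k)+k}{s(K-s+2)-1}.$$
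Then $\kappa_3=4/5$, $\kappa_K\le6/7$ for all $K\ge3$, and $\kappa_K\to1/2$ as $K\to\infty$.

**Theorem 12.** Fix an exponential family bandit with $K\ge3$ arms, and fix $\kappa\in(\kappa_K,1)$. For every small enough $\delta$, there are a finite set $\mathcal N$ and a level $x\sim\ln(1/\delta)/(K-k)$ such that
$$\alpha(B^{\mathcal N,\kappa x})<\delta<m(B^{\mathcal N,x}).$$

So the threshold $\kappa x$ is valid, while every order-free martingale needs a threshold above $x$.

*Proof.* By Lemma 5 it suffices to work in the checkpoint model. Define $x$ and $p=\mathbb P(\xi_{1,1}\ge x)$ by $p^{K-k}=2^{K+4}\delta$. Then $x\sim\ln(1/\delta)/(K-k)$ and
$$p':=\mathbb P(\xi_{1,1}\ge\kappa x)=p^{\kappa+o(1)}.$$
Let $L=\lfloor2^{-K-1}p^{-k}\rfloor$, and take permutations $\psi_1,\dots,\psi_K$ of $[L]$. The *candidates* are the count vectors $j^i=(\psi_a(i))_a$ for $i\in[L]$. Arm $a$ *endorses* candidate $i$ at level $z$ if $\xi_{a,\psi_a(i)}\ge z$.

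*The martingale bound, at level $x$.* Let $D_i$ be the event that all arms endorse $i$, and that no other candidate $i'$ is endorsed by $k$ arms $a$ with $\psi_a(i')<\psi_a(i)$. This event lies in $\mathcal G_{j^i}$.

Of any two candidates, one precedes the other in at least $k$ arms. So the $D_i$ are disjoint, and for small $\delta$ Lemma 4 gives
$$m\ge Lp^K\big(1-2^KLp^k\big)\ge\tfrac12Lp^K\ge2\delta.$$

*The risk, at level $\kappa x$.* Let $s$ attain the minimum in $\kappa_K$. A path that visits $j^i$ has a round in which the number of coordinates agreeing with $j^i$ rises from $s-1$ to $s$, with no count exceeding $j^i$. Let $S$ be the $s-1$ arms that already agreed, and let $b$ be the arm pulled. Call $i$ *promising through $(S,b)$* if such a round occurs and all arms of $S$ endorse $i$.

This is known before the observation of that round, when the other $K-s+1$ variables $\xi_{a,\psi_a(i)}$ are unseen. So the probability of hitting the region is at most $(p')^{K-s+1}$ times the expected number of promising candidates.

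Counts only increase. The candidates that are promising through $(S,b)$ are therefore ordered identically by the $s$ permutations indexed by $S\cup\{b\}$. Let $\Lambda_{S,b}$ be the largest size of a set of candidates that is identically ordered in this way and endorsed by all of $S$. This variable does not depend on the sampling rule.

Choose the permutations independently and uniformly, and put $\theta=(p^{-k}(p')^{s-1})^{1/s}\ge1$. The first-moment bound for increasing subsequences (Hammersley, 1972) gives
$$\mathbb P(\Lambda_{S,b}\ge r)\le\binom Lr\frac{(p')^{(s-1)r}}{(r!)^{s-1}}\le\Big(\frac{e\theta}r\Big)^{rs}.$$
Hence $\mathbb E\Lambda_{S,b}\le2e\theta+1$. Sum over $(S,b)$. For some fixed choice of the permutations,
$$\alpha\le K2^K(2e\theta+1)(p')^{K-s+1}=p^{\kappa(K-s+2-1/s)-k/s+o(1)}.$$
The exponent exceeds $K-k$ because $\kappa>\kappa_K$. Thus $\alpha=o(\delta)$. ∎

## 6. Conclusion

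Order-free martingales lose nothing with two arms. From three arms on, they can lose a polynomial factor in probability, or a constant factor in a threshold on the per-arm statistics. The Gaussian self-normalised sum is much better behaved: mixtures match all its valid thresholds up to $O(K\ln(2+\beta/K))$, and this order cannot be reduced.

Our examples use purpose-built thresholds, and they do not lower the constants in the additive correction of Kaufmann and Koolen. Theorem 8 is proved for Gaussian arms only. For $K\ge4$ we have located the exponent of $\rho_K(T)$ between $\lceil K/2\rceil-1$ and $K-2$, and its exact value remains open.

## Appendix A. Proof of Lemma 5

Attach an independent uniform variable to each observation. This can only increase $\alpha(B^R)$ and decrease $m(B^R)$, so it suffices to treat the enlarged model.

Block $i$ of an arm consists of its observations $t_{i-1}+1,\dots,t_i$. As $R\to\infty$, the standardised sum of each block converges in law to a standard normal. A randomised quantile transform turns it into an exactly standard normal $W_{a,i}$. This variable is a function of that block alone, and differs from the standardised sum by $o(1)$ in probability. Put $\xi_{a,i}=W_{a,i}^2/2$.

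Earlier blocks contribute at most a fraction $1/R$ of the variance of $S_a(t_i)$. Also, $d(z,\mu_a)\sim(z-\mu_a)^2/(2\operatorname{Var}Y_{a,1})$ as $z\to\mu_a$. Hence $X_a(t_i)-\xi_{a,i}\to0$ in probability.

Define a region by $\tilde B_{t(j)}=B'_j$. Let $E$ be the event that $\tilde B_{t(j)}$ and $B^R_{t(j)}$ disagree for some $j\in\mathcal J$. The variable $\Phi((\xi_{a,j_a})_a)$ has no atom at $\beta(j)>0$, so $\mathbb P(E)\to0$. Moreover,
$$\alpha(B^R)\le\alpha(\tilde B)+\mathbb P(E),\qquad m(\tilde B)\le m(B^R)+\mathbb P(E),$$
where the second inequality comes from adding the martingale $\mathbb P(E\mid\mathcal G_n)$. It remains to compare $\tilde B$ with $B'$.

Let $V'$ be the Snell envelope of $\mathbf 1_{B'}$ in the checkpoint model, and let $j(n)$ be the least $j$ with $t(j)\ge n$. The blocks are independent, and $j(n+e_a)\in\{j(n),j(n)+e_a\}$. So $\mathbb E[V'_{j(n)}\mid\mathcal G_n]$ is an order-free supermartingale above $\mathbf 1_{\tilde B}$. This gives $\alpha(\tilde B)\le\alpha(B')$.

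If $M\ge\mathbf 1_{\tilde B}$ is an order-free martingale, then $M'_j=\mathbb E[M_{t(j)}\mid\xi_{a,i}:a\in[K],\,i\le j_a]$ is one in the checkpoint model. It dominates $\mathbf 1_{B'}$ and has the same initial value. This gives $m(B')\le m(\tilde B)$. ∎

## Appendix B. Proof of Lemma 11

All implied constants are universal. Note that $q\ge4$.

**Step 1: separating the scales.** For $n_a\ge1$, put $i_a=\lfloor q\log_2n_a\rfloor$. Keep a fraction at least $(q^2+1)^{-K}$ of $\mathcal N$ on which, for each arm, either $n_a$ is always zero or $i_a$ has a fixed residue modulo $q^2$. Discard the arms of the first kind, and number the others $1,\dots,K'$. The retained vectors have distinct index vectors $(i_a)$, because their scales differ.

For each $i\ge0$ in the residue class of arm $a$, let block $i$ end at observation $\lceil2^{i/q}\rceil$. It starts just after the previous block of that class, or at observation 1 if there is none. Block $i_a$ lies within the first $n_a$ observations, and makes up a fraction of them at least
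$$2^{-1/q}(1-2^{1-q})\ge1-2/q.$$
Let $\xi_{a,i}$ be half the square of the standardised sum of block $i$. These variables are independent. The Mills ratio bound $\mathbb P(|W|\ge w)\ge\sqrt{2/\pi}\,e^{-w^2/2}/(1+w)$ gives
$$\mathbb P(\xi_{a,i}\ge z)\ge\frac{e^{-z}}{2+2z}\qquad(z\ge0). \tag{7}$$

**Step 2: extracting a regular tree.** Let $\mathcal I_{K'}$ be the set of retained index vectors. For $a=K',\dots,1$, group the elements of $\mathcal I_a$ by their prefix of length $a-1$. A prefix has class $h$ if its number of extensions lies in $[2^h,2^{h+1})$.

Since $\sum_{h\ge0}\frac1{(h+1)(h+2)}=1$, some class $h_a$ accounts for a fraction at least $\frac1{(h_a+1)(h_a+2)}$ of $\mathcal I_a$. Let $\mathcal I_{a-1}$ be the set of prefixes in that class. Each has at least $2^{h_a}$ extensions in $\mathcal I_a$, and
$$|\mathcal I_a|\le(h_a+1)(h_a+2)2^{h_a+1}|\mathcal I_{a-1}|.$$
Put $L_a=h_a\ln2$, so that $\sum_aL_a\le\ln|\mathcal N|\le Kq$. Concavity of the logarithm gives the first estimate below. The last display, with $|\mathcal I_0|=1$, then gives the second:
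$$\sum_a\ln(2+2L_a)=O(K\ln q),\qquad\sum_aL_a\ge\ln|\mathcal N|-O(K\ln q). \tag{8}$$

**Step 3: selecting blocks.** The rule treats the arms in order. Having selected a prefix in $\mathcal I_{a-1}$, it takes the first $2^{h_a}$ indices that extend this prefix in $\mathcal I_a$. It samples arm $a$ until one of the corresponding blocks has $\xi_{a,i}\ge z_a$, and selects that block. If none does, it selects the last one. Write $\xi^*_a$ for the selected value.

For $a<K'$, take $z_a=(L_a-2\ln(2+2L_a))^+$. By (7), the search fails with probability at most $e^{-2L_a}$. Therefore
$$\mathbb E(L_a-\xi_a^*)^+\le2\ln(2+2L_a)+1.$$
By Markov's inequality and (8), with probability at least $1/2$,
$$\sum_{a<K'}\xi^*_a\ge\sum_{a<K'}L_a-O(K\ln q). \tag{9}$$

Let $y'=y+4K\le Kq$. For the last arm, take $z_{K'}=(y'-\sum_{a<K'}\xi_a^*)^+$. If this is zero, the search succeeds. Otherwise, by (7), it succeeds with conditional probability at least
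$$\tfrac12\min\big\{1,\ e^{L_{K'}-z_{K'}}/(2+2y')\big\}.$$
Combining this with (8) and (9),
$$\mathbb P\Big(\sum_a\xi^*_a\ge y'\Big)\ge\tfrac14\min\big\{1,\ |\mathcal N|e^{-y}q^{-C_0K}\big\}.$$

**Step 4: reaching the exact counts.** The selected indices determine a vector $n\in\mathcal N$, and no count exceeds $n$ so far. The rule now samples each arm up to $n_a$.

Write $S_a(n_a)/\sqrt{n_a}=u_a+\zeta_a$, where $u_a$ is the contribution of the selected block. Condition on all the variables $\xi_{a,i}$. The selection is then fixed, and the blocks are independent with laws invariant under a change of sign. Negating the selected blocks sends $u$ to $-u$ and preserves $\zeta$. So $\langle u,\zeta\rangle\ge0$ with conditional probability at least $1/2$.

When this holds and $\sum_a\xi_a^*\ge y'$,
$$X(n)=\tfrac12\|u+\zeta\|^2\ge\tfrac12\|u\|^2\ge(1-2/q)\,y'\ge y'-2K\ge y.\qquad∎$$

## Appendix C. Proof of Proposition 10

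Take $\mathcal N=\{R,R^2,\dots,R^L\}^K$ with $R$ large, and let $z_0=\ln L-\frac12\ln\ln L$.

In the checkpoint model, $\mathbb P(\xi_{a,j}\ge z)\le e^{-z}/\sqrt{3z}$, and $3z_0\ge\ln L$. Hence $\mathbb P(\max_{j\le L}\xi_{a,j}\ge z_0+z)\le e^{-z}$ for $z\ge0$. Chernoff's bound with exponent $1/2$ gives
$$\mathbb P\Big(\sum_a\max_{j\le L}\xi_{a,j}\ge K(z_0+6)\Big)\le(2e^{-3})^K<9^{-K}.$$
Part 1 follows from Lemma 5.

For part 2, let $w=\sqrt{2\ln L}$. At each $n\in\mathcal N$, consider data with $S_a(n_a)=w\sqrt{n_a}$ for all $a$, so that $X(n)=K\ln L$. The integrand of (2) is then
$$\prod_af(\eta_a\sqrt{n_a}),\qquad\text{where } f(u)=e^{uw-u^2/2}\le L.$$
Outside the interval $((\ln2)/w,\,2w)$ we have $f\le2$. For large $R$, whatever $\eta_a$ is, this interval contains at most one of the numbers $\eta_aR^{j/2}$. So the average of the integrand over $n\in\mathcal N$ is at most $3^K$ for every $\eta$.

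Integrating against any prior, some $n\in\mathcal N$ has $Z^\pi_n\le3^K<1/\delta$ at these data. ∎
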